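# Elementary proofs of splitting and reduction for strictly dominant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forni and Sepulchre proved two theorems about strictly $p$-dominant systems with nonnegative rate. Over a compact invariant set, the linearized flow splits into $p$ dominant and $n-p$ transient directions. On $\mathbb R^n$, with a constant storage matrix, the flow on a compact $\omega$-limit set embeds in a Lipschitz flow on $\mathbb R^p$. We give short self-contained proofs of both theorems under the original hypotheses. The splitting follows from one scalar differential inequality, obtained by adding the squared norm to a multiple of the storage. The reduction follows from evaluating the dissipation inequality at one pair of points, a pair whose difference maximizes the storage.

## I. Introduction

A positive definite quadratic form that decays along a linearized flow forces contraction. When the form has $p$ negative eigenvalues, up to $p$ directions escape contraction, and one expects them to carry the long-term behavior. Forni and Sepulchre [1] call this property *$p$-dominance*. They confirm the expectation with a splitting theorem and a reduction theorem, on which their dissipativity theory for multistable and oscillatory systems rests.

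The proof of the splitting theorem in [1] establishes invariance and expansion of two cone fields, refers to Newhouse [2] for the invariant subspaces, and then estimates the flow on those subspaces. The proof of the reduction theorem follows R. A. Smith [3]: it integrates an exponentially weighted inequality along pairs of solutions and takes a limit in time.

This paper shortens each proof with one observation.

- *Add the norm to the storage.* If $V$ is the storage and $k$ is large, then $kV+|\cdot|^2$ is still dissipated over a compact invariant set. Hence a rescaled tangent vector decays exactly when its storage stays nonnegative, and the decay is then uniformly exponential. The subspaces can be *defined* by decay, and only their dimensions remain to be counted.
- *Maximize the storage.* Where $V(x-y)$ is largest on a compact invariant set, its time derivative vanishes. Strict dissipation with nonnegative rate then forces $x=y$. So $V(x-y)\le0$ on the whole set, which says that the set is a Lipschitz graph over a subset of $\mathbb R^p$.

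The theorems are those of [1], and the contribution lies in the proofs. These use calculus, linear algebra, compactness, and the basic properties of flows. They use no theorem on cone fields, dichotomies, or invariant manifolds.

Section II contains the scalar estimate. Section III states the two theorems, and Section IV proves them. Section V compares the proofs with earlier ones. Section VI, which the main proofs do not need, applies the same observations to classify the limit sets of bounded solutions in $\mathbb R^n$ for $p\le2$.

## II. Dissipation along a single solution

Let $z(t)$, $t\ge0$, be a differentiable curve of vectors, in $\mathbb R^n$ or in the tangent bundle of a Riemannian manifold. Let $V$ be a quadratic form, or a differentiable field of such forms. Suppose that, for constants $\varepsilon,M>0$,

$$\frac{d}{dt}V(z)\le-\varepsilon|z|^2, \tag{1}$$

$$|V(z)|\le M|z|^2,\qquad \Big|\frac{d}{dt}|z|^2\Big|\le M|z|^2 . \tag{2}$$

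Set $k:=(M+1)/\varepsilon$ and $C:=kM+1$.

**Proposition 1.** Under (1) and (2), the following are equivalent:

- (a) $|z(t)|\to0$ as $t\to+\infty$;
- (b) $V(z(t))\ge0$ for all $t\ge0$;
- (c) $|z(t)|^2\le Ce^{-t/C}|z(0)|^2$ for all $t\ge0$.

*Proof.* The function $U:=kV(z)+|z|^2$ satisfies $U\le C|z|^2$ and $\dot U\le-|z|^2\le-U/C$. Thus $e^{t/C}U$ is nonincreasing, and

$$kV(z(t))+|z(t)|^2\le Ce^{-t/C}|z(0)|^2 .$$

So (b) implies (c), which clearly implies (a). Under (a), the nonincreasing function $V(z(t))$ tends to zero, which gives (b). $\square$

## III. Dominant nonlinear systems

Consider $\dot x=f(x)$, where $f$ is a $C^1$ vector field on a smooth Riemannian manifold $\mathcal X$ of dimension $n$. Write $\psi^t$ for the flow, $\partial\psi^t(x)$ for its differential, and $\Omega(x)$ for the $\omega$-limit set of $x$. A nonempty set is *invariant* if solutions starting in it exist and remain in it for all $t\in\mathbb R$. Nonempty compact $\omega$-limit sets have this property.

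The storage is $V(v):=v^TPv$, where $P$ is a $C^1$ symmetric tensor of *inertia $p$*: it has $p$ negative and $n-p$ positive eigenvalues at every point.

**Definition 1** ([1]). The system is *strictly $p$-dominant with rate $\lambda\ge0$* if, for some such $P$ and some $\varepsilon>0$, every linearized solution $\delta x(t)=\partial\psi^t(x)v$ satisfies

$$\frac{d}{dt}V(\delta x)\le-2\lambda V(\delta x)-\varepsilon|\delta x|^2 . \tag{3}$$

The first result is [1, Theorem 1].

**Theorem 1.** Let the system be strictly $p$-dominant with rate $\lambda\ge0$, and let $\mathcal A\subseteq\mathcal X$ be compact and invariant. There is a continuous splitting $T_x\mathcal X=\mathcal H_x\oplus\mathcal V_x$ over $\mathcal A$, with $\dim\mathcal H_x=p$ and $\dim\mathcal V_x=n-p$, such that

$$\partial\psi^t(x)\mathcal H_x=\mathcal H_{\psi^t(x)},\qquad \partial\psi^t(x)\mathcal V_x=\mathcal V_{\psi^t(x)}\qquad(t\in\mathbb R). \tag{4}$$

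There are constants $0<\underline C\le1\le\overline C$ and $\underline\lambda<\lambda<\overline\lambda$ such that, for all $x\in\mathcal A$ and $t\ge0$,

$$|\partial\psi^t(x)v|\ge\underline C\,e^{-\underline\lambda t}|v|\qquad(v\in\mathcal H_x), \tag{5a}$$

$$|\partial\psi^t(x)v|\le\overline C\,e^{-\overline\lambda t}|v|\qquad(v\in\mathcal V_x). \tag{5b}$$

Theorem 1 describes infinitesimal displacements. To treat finite ones, take $\mathcal X=\mathbb R^n$ and $P$ constant, as in [1]. Then (3) says that $2v^TP\,\partial f(x)v\le-2\lambda V(v)-\varepsilon|v|^2$ for all $x$ and $v$. Taking $v=x-y$ and averaging over the segment from $y$ to $x$ gives

$$\dot V(x-y):=2(x-y)^TP\big(f(x)-f(y)\big)\le-2\lambda V(x-y)-\varepsilon|x-y|^2 . \tag{6}$$

The left side is the derivative of $V(\psi^t(x)-\psi^t(y))$ at $t=0$.

The second result is [1, Theorem 2], stated here for every compact invariant set and with a conjugacy that preserves time.

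**Theorem 2.** Let the system be strictly $p$-dominant on $\mathbb R^n$, with constant $P$ and rate $\lambda\ge0$. Let $\mathcal A$ be compact and invariant. There are a linear map $\Pi:\mathbb R^n\to\mathbb R^p$, bi-Lipschitz on $\mathcal A$, and a globally Lipschitz vector field $F$ on $\mathbb R^p$, whose flow $\phi^t$ satisfies

$$\Pi\psi^t(x)=\phi^t(\Pi x)\qquad(x\in\mathcal A,\ t\in\mathbb R). \tag{7}$$

In particular, when $\mathcal A$ is a compact $\omega$-limit set, its flow is topologically equivalent to that of $F$ on the compact invariant set $\Pi\mathcal A$.

The consequences for $p\le2$ are listed in [1, Corollary 1]. Section VI proves them in the following form.

**Corollary 1.** For a system as in Theorem 2, let $\Omega$ be the $\omega$-limit set of a solution that is bounded for $t\ge0$.

- If $p=0$, then $\Omega$ is a fixed point, the same for all such solutions.
- If $p=1$, then $\Omega$ is a fixed point.
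- If $p=2$, then either $\Omega$ is a closed orbit, or the $\alpha$- and $\omega$-limit sets of every point of $\Omega$ consist of fixed points.

## IV. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For $x\in\mathcal A$ and $v\in T_x\mathcal X$, put $z_v(t):=e^{\lambda t}\partial\psi^t(x)v$. Define

$$\mathcal V_x:=\{v:\ |z_v(t)|\to0\text{ as }t\to+\infty\},\qquad
\mathcal H_x:=\{v:\ |z_v(t)|\to0\text{ as }t\to-\infty\}.$$

These are linear subspaces, and they satisfy (4) by the chain rule.

By (3), each $z=z_v$ satisfies (1) on $\mathbb R$. Both $V(z)$ and $\frac{d}{dt}|z|^2=2\lambda|z|^2+2\langle\nabla_zf,z\rangle$ are quadratic forms in $z$ that depend continuously on the base point. Here $\nabla$ is the Levi-Civita connection, so $\nabla_zf=\partial f\,z$ in $\mathbb R^n$. Since $\mathcal A$ is compact, (2) holds with a single $M$. Proposition 1 therefore applies, with a single $C$, to $z_v(t)$ with the form $V$, and to $z_v(-t)$ with the form $-V$.

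**Rates.** For $v\in\mathcal V_x$, condition (c) is (5b) with $\overline C=C^{1/2}$ and $\overline\lambda=\lambda+\frac1{2C}$. For $v\in\mathcal H_x$, apply (c) backward in time from $z_v(t)\in\mathcal H_{\psi^t(x)}$. It gives $|v|^2\le Ce^{-t/C}|z_v(t)|^2$, which is (5a) with $\underline C=C^{-1/2}$ and $\underline\lambda=\lambda-\frac1{2C}$.

**Dimensions.** Let $E$ be a linear complement of $\mathcal V_x$. The sets $\{v\in E: V(z_v(t))<0\}$, $t\ge0$, are open in $E$ and increase with $t$. They cover the unit sphere of $E$, because (b) implies (a). By compactness, one of them contains that sphere. For this $t$, the form $V$ is negative definite on $\partial\psi^t(x)E$. Hence $\dim E\le p$, that is, $\dim\mathcal V_x\ge n-p$. The same argument in reversed time, with $-V$, gives $\dim\mathcal H_x\ge p$.

If $v\in\mathcal H_x\cap\mathcal V_x$, the monotone function $V(z_v(t))$ tends to zero at both ends. It is therefore constant, and (1) gives $v=0$. So the two subspaces are complementary, with dimensions $p$ and $n-p$. Each family has constant dimension and is closed in $T\mathcal X$ by (b), so each is continuous. $\blacksquare$

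*Proof of Theorem 2.* Choose linear coordinates in which $P=\operatorname{diag}(-I_p,I_{n-p})$. This changes only the value of $\varepsilon>0$ in (6). If $\Pi$ is the projection onto the first $p$ coordinates, then $V(v)=|v|^2-2|\Pi v|^2$.

**Maximum of the storage.** Let $(a,b)$ maximize $V(a-b)$ on $\mathcal A\times\mathcal A$. The maximum is nonnegative, since $V(0)=0$. By invariance, $t\mapsto V(\psi^t(a)-\psi^t(b))$ has a maximum at $t=0$. Thus (6) gives

$$0=\dot V(a-b)\le-2\lambda V(a-b)-\varepsilon|a-b|^2\le-\varepsilon|a-b|^2 .$$

Hence $a=b$ and the maximum is zero. In other words,

$$|x-y|\le\sqrt2\,|\Pi x-\Pi y|\qquad(x,y\in\mathcal A), \tag{8}$$

so $\Pi$ is bi-Lipschitz on $\mathcal A$.

**Reduced system.** Let $L$ bound $\|\partial f\|$ on a ball containing $\mathcal A$. Using McShane's formula [4], set

$$F_i(\xi):=\min_{y\in\mathcal A}\big\{f_i(y)+\sqrt2\,L\,|\xi-\Pi y|\big\},\qquad i=1,\dots,p. \tag{9}$$

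Each $F_i$ is a minimum of $\sqrt2L$-Lipschitz functions, so it is $\sqrt2L$-Lipschitz on $\mathbb R^p$. For $x,y\in\mathcal A$, (8) gives $f_i(x)\le f_i(y)+\sqrt2L|\Pi x-\Pi y|$, with equality at $y=x$. Thus $F(\Pi x)=\Pi f(x)$ on $\mathcal A$. It follows that $\Pi\psi^t(x)$ solves $\dot\xi=F(\xi)$, and uniqueness of solutions gives (7). $\blacksquare$

**Remark 1.** The proof of Theorem 1 never uses the sign of $\lambda$. The proof of Theorem 2 uses it once, and it is needed there. A planar rotation satisfies (3) with $P=I$, $\lambda=-1$ and $\varepsilon=2$, yet it has circles as limit sets although $p=0$.

**Remark 2.** The proof of Theorem 2 also covers a continuous state-dependent rate $\lambda(x)\ge0$, with $P$ still constant. In (6), the rate is replaced by its mean over the segment from $y$ to $x$, which is nonnegative.

## V. Connections with the literature

### A. Indefinite Lyapunov forms and invariant splittings

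Obtaining a splitting from a strictly monotone quadratic form is a classical idea. See Coppel [5, Lecture 7] for exponential dichotomies, Lewowicz [6] for Anosov diffeomorphisms, and Wojtkowski [7] and Araujo and Salgado [8] for related cone criteria. The description of stable vectors by the sign of the form comes from this tradition. So does the use of compactness to count dimensions, given above as an open-cover argument.

The saving lies in Proposition 1. The difficulty with an indefinite storage is that it does not control the norm near the cone $V=0$. The cone-field route of [1], [2] first proves expansion on the cones, then extracts subspaces from the iterated cones, and then uses uniform definiteness of $V$ on those subspaces. The dichotomy route integrates (1) to bound $\int|z|^2$ and then converts integral bounds into pointwise ones.

The modified storage $kV+|z|^2$ bounds $|z|^2$ on the whole closed cone $V\ge0$, so these intermediate steps disappear. Each condition of Proposition 1 then supplies one part of the theorem: (a) gives linearity and invariance, (b) gives dimension and continuity, and (c) gives the rates with explicit constants. Perturbing a strict Lyapunov function is itself a standard device.

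### B. Quadratic cones and reduction

The use of inequality (6) to project recurrent dynamics onto $\mathbb R^p$ goes back to Smith [3], [9]. Projecting the vector field and extending it is also standard for monotone systems [10], [11]. The second step in the proof of Theorem 2 is this known construction.

The difference is in the proof of (8). The shortest earlier argument we know is Smith's; see [12, Lemma 2.1] for a general version of its conclusion. One multiplies (6) by $e^{2\lambda t}$, integrates along two complete solutions, and sends the initial time to $-\infty$. For bounded solutions the boundary term vanishes when $\lambda>0$. The rate $\lambda=0$ must first be perturbed or treated separately. Another route proves cone invariance, then exponential separation inside the cone, and finally derives a contradiction with boundedness [13, Lemmas 2.1–2.3].

The maximum argument uses (6) at one pair of points and one instant. It needs no exponential weight, no integration in time, no limit, and no special treatment of $\lambda=0$. For $p=0$ it is the familiar diameter argument for contractions. We have not seen it applied to an indefinite storage.

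The integral method does reach further in other directions. It handles unbounded solutions and infinite-dimensional systems, and it produces inertial manifolds [12], [14]. Theorem 2 requires none of this.

## VI. Limit sets in low dimension

A compact invariant set of a planar system need not be a limit set, as an annulus of closed orbits shows. Corollary 1 therefore needs one step beyond Theorem 2. For $p=2$, the conclusion belongs to Smith's theory [3], [9], and [12, Theorem 1.1] proves it by adapting the transversal arguments of the planar theorem.

Maximizing the storage along the solution itself lets us use the planar theorem unchanged. The comparison of a solution with its own time translates is also used in [11].

**Proposition 2.** For a system as in Theorem 2, let $x(t)$, $t\ge0$, be a bounded solution with $\omega$-limit set $\Omega$. In Theorem 2 with $\mathcal A=\Omega$, the field $F$ can be chosen so that $\Pi\Omega$ is the $\omega$-limit set of a forward bounded solution of $\dot\xi=F(\xi)$.

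*Proof.* It suffices to find a compact forward invariant set $K$ on which (8) holds, and a point $b\in K$ with $\Omega(b)=\Omega$. Indeed, (9) with $K$ in place of $\mathcal A$ then gives a field for which $\Pi\psi^t(b)$ is the required solution. Note that (8) holds on $K=\Omega$.

For $T\in\mathbb N$, the set $K_T:=\{x(t):t\ge T\}\cup\Omega=\psi^T(K_0)$ is compact and forward invariant. If (8) holds on some $K_T$, take $b=x(T)$.

Otherwise, the maximum of $V$ over differences of points of $K_T$ is positive for every $T$. By (6), a short backward flow of a maximizing pair increases $V$. Every point of $K_T$ other than $x(T)$ stays in $K_T$ under a short backward flow. So one point of the pair is $x(T)$. Write the other as $\psi^T(b_T)$, with $b_T\in K_0$. By (6), $e^{2\lambda t}V$ is nonincreasing along differences of solutions, so

$$V\big(x(t)-\psi^t(b_T)\big)>0\qquad(0\le t\le T). \tag{10}$$

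Pass to a subsequence with $b_T\to b\in K_0$.

Proposition 1 applies to $e^{\lambda t}w(t)$ whenever $w$ is a difference of two solutions in $K_0$, or a linearized solution over $K_0$. Condition (1) follows from (6) or (3), and (2) follows from a bound on $\partial f$ in a ball containing $K_0$. Since $\lambda\ge0$, such a $w$ decays exponentially if $V(w(t))\ge0$ for all $t\ge0$.

If $b\in\Omega$, the limit of (10) therefore gives $x(t)-\psi^t(b)\to0$. Thus $\Omega(b)=\Omega$, and we take $K=\Omega$.

If $b\notin\Omega$, then $b_T=x(h_T)$ for large $T$, with $h_T$ bounded. By (10), $h_T>0$. We may assume that $h_T\to h\ge0$.

- If $h>0$, the limit of (10) shows that $x(t+h)-x(t)$ decays exponentially. The sequence $x(jh)$, $j\in\mathbb N$, then converges to a point fixed by $\psi^h$, whose orbit is $\Omega$.
- If $h=0$, dividing (10) by $h_T^2$ and taking the limit gives $V(\dot x(t))\ge0$ for all $t\ge0$. As $\dot x$ is a linearized solution, it decays exponentially, so $x(t)$ converges.

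In both cases $\Omega$ is a closed orbit or a fixed point. It is then the limit set of each of its points, and again $K=\Omega$ works. $\square$

*Proof of Corollary 1.* For $p=0$, apply (8) to the union of any two such limit sets. The union is a single point, which is fixed by invariance. For $p=1$, a bounded solution of a scalar Lipschitz equation is monotone and converges. By Proposition 2, $\Pi\Omega$ is a single point, and hence so is $\Omega$.

For $p=2$, we use the Poincaré–Bendixson theorem in the following form (see [15, Chapter 16] and [16]). The $\omega$-limit set of a forward bounded solution of a planar Lipschitz system is either a closed orbit, or each of its points has $\alpha$- and $\omega$-limit sets consisting of fixed points. By Proposition 2 this applies to $\Pi\Omega$, and the conjugacy (7) carries the conclusion to $\Omega$. $\square$

## VII. Conclusion

The two main theorems of dominance analysis follow directly from the strict dissipation inequality. Over a compact invariant set, adding the squared norm to the storage reduces the splitting to a dimension count. On $\mathbb R^n$, with constant $P$ and nonnegative rate, the first-order condition at a maximum of the storage gives the reduction to $p$ dimensions. The first proof allows a state-dependent storage on a manifold. The second relies on differences of states, and we have not extended it to that setting.
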